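\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\C}{\mathbb C}
\newcommand{\lam}{\lambda}
\newcommand{\LL}{\mathbb L}
\newcommand{\GG}{\mathbb G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cX}{\mathcal X}
\DeclareMathOperator{\Ind}{Ind}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\vect}{vec}

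\title{The cost of structured linearizations of rational matrices\\
given by unstructured realizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The operation-free symmetric linearizations of Das and Alam start from a minimal
realization that is already symmetric. We study the cost of starting from an
arbitrary minimal realization $(A,B,C)$ of order $r\ge2$ of the strictly proper
part of an $n\times n$ rational matrix. Suppose that a formula gives a Hermitian
linearization for every real minimal realization with a symmetric transfer
function, and that its $N\times N$ state pencil is a polynomial of degree
$\delta$ in $(A,B,C)$. We prove that $\delta N\ge r^2+2r$. For $n=1$ we assume
that the formula preserves the Cauchy--Maslov index up to sign; for $n\ge2$ we
prove that it must. When the polynomial part has odd degree or a nonsingular
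leading coefficient, we construct a Hermitian formula with $\delta=1$ and
$N=r^2+2r$. It is valid whenever the $(1,1)$ entry of the rational matrix has
$r$ finite poles, hence always when $n=1$. Under the same assumption on the
polynomial part, real symmetric formulas with $N=O(r+r^2/\delta)$ exist for all
$n$ and all $\delta\ge2$. For complex symmetric rational matrices with $n\ge2$,
no formula that is polynomial in $(A,B,C)$, without conjugation, gives a
symmetric linearization for all minimal realizations.
\end{abstract}

\section{Introduction}
Symmetric and Hermitian rational matrices occur in vibration analysis and as
transfer functions of reciprocal networks, see \cite{BA,DA,DQV} and the
references therein. The symmetry of such a matrix need not be visible in the
model from which it comes. For example, if $M$ and $K$ are real symmetric, $u$
is a real vector and $(A,b,c)$ is any real single-input single-output system,
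then
\[
 G(\lam):=\lam^2M+K+\big(c(\lam I-A)^{-1}b\big)\,uu^T
\]
is real symmetric, although $A$ is an arbitrary matrix.

Consider an $n\times n$ rational matrix
\begin{equation}\label{G}
 G(\lam)=P(\lam)+C(\lam I_r-A)^{-1}B,\qquad P(\lam)=\sum_{j=0}^m\lam^jA_j,
\end{equation}
where $(A,B,C)$ is minimal. An unstructured linearization of size $mn+r$ is
obtained by copying these data into a pencil \cite{AB,ADMZ}. Das and Alam
\cite{DA} obtain symmetric Rosenbrock strong linearizations of the same size,
again without arithmetic, when $m$ is odd or $A_m$ is nonsingular. They also
show that, in the real case, these pencils preserve the Cauchy--Maslov index.
Their input, however, is a \emph{symmetric} minimal realization. Structured
realizations are also the starting point of Dopico, Marcaida and Quintana
\cite{DMQ} and of Bist and Behera \cite{BB}. Dopico, Quintana and Van Dooren
\cite{DQV} construct self-conjugate linearizations from the Laurent
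coefficients of $G(\lam)$ by means of block Hankel matrices. P\'erez and
Quintana \cite{PQ} allow more general representations, in the unstructured
setting. For matrix polynomials, an obstruction to structured companion forms
is known in even degree \cite{DDM}. We know of no earlier lower bound on the
cost of making the \emph{state} block symmetric.

The aim of this paper is to find out how far the construction of \cite{DA} can
be extended to arbitrary minimal realizations. We consider formulas whose state
pencil has size $N$ and is a polynomial of degree $\delta$ in $(A,B,C)$. An
operation-free formula has $\delta=1$. For $r\ge2$ we prove the following.

\begin{enumerate}
\item[(a)] A Hermitian formula that is valid for all real minimal realizations
with a symmetric transfer function, and that preserves the Cauchy--Maslov index
up to sign, satisfies
\[
 \delta N\ \ge\ r^2+2r
\]
(Theorem~\ref{lower}). In particular, Hermitian Rosenbrock strong
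linearizations need degree at least $r+2$, and cannot be obtained without
arithmetic (Corollary~\ref{strong}).
\item[(b)] For $n\ge2$ the hypothesis on the index in (a) holds automatically
(Theorem~\ref{rigid}). Thus the preservation of the index proved in \cite{DA}
for one family of pencils is, up to sign, a property of every such formula.
\item[(c)] Let $m$ be odd or $A_m$ be nonsingular. On the realizations for which
the $(1,1)$ entry of $G(\lam)$ has $r$ finite poles, counted with multiplicity,
the least $N$ for an index-preserving Hermitian formula of degree one is
\emph{exactly} $r^2+2r$ (Corollary~\ref{exact}). For real symmetric formulas
the bound is sharp up to a factor of $2$. On all realizations there is an
operation-free formula with $N=6r^2-3r+2rn$, and for each $\delta\ge2$ there is
one with $N=O(r+r^2/\delta)$ (Theorem~\ref{real}).
\item[(d)] For $n\ge2$ no polynomial formula without conjugation, of any size or
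degree, gives symmetric linearizations for all complex minimal realizations
with a symmetric transfer function. The same holds for the Hamiltonian
($T$-even) structure when $r\ge4$ is even (Theorem~\ref{complex}).
\end{enumerate}

The lower bounds do not depend on $P(\lam)$, so they hold in odd degree too.
The reason for (a) is that the Cauchy--Maslov index jumps across the
hypersurfaces of uncontrollable and of unobservable systems. Each has degree
$r(r+1)/2$, and the state pencil must become singular on both.

Several tools in the constructions are classical. Symmetrization by doubling
and by Schur complements is standard for symmetric determinantal
representations \cite{GKKP,HMV}. The use of Kronecker sums to obtain root
location criteria from matrices linear in $A$ is described by Fuller
\cite{Fuller}. For real $A$, the leading block of our optimal pencil is a
multiple of the Kirillov form $\tr(A[X,Y])$, whose analogue for the affine
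group is related to the controllability determinant, see Ra\"is \cite{Rais}.

Section~2 contains the definitions and some basic results. The lower bounds are
proved in Section~3 and the constructions are given in Section~4. Two lemmas
are proved in the appendices.

\medskip
\noindent\textbf{Notation.} We write $\bar X$, $X^T$ and $X^*$ for the
conjugate, the transpose and the conjugate transpose of $X$, and $e_j$ for a
standard basis vector. For a Hermitian $X$, $\nu(X)$ is the number of negative
eigenvalues and $\sig X$ is the signature. We set
$\chi_A(\lam):=\det(\lam I-A)$ and $\mathrm i:=\sqrt{-1}$. A rational matrix is
Hermitian if $G(\lam)^*=G(\bar\lam)$, and $T$-even if $G(\lam)^T=G(-\lam)$.

\section{Basic results}
Throughout, $n\ge1$, $r\ge2$ and the polynomial $P(\lam)$ of degree $m\ge1$ are
fixed. Except in Section~\ref{sec:complex}, $P(\lam)$ is Hermitian. For a triple
$x=(A,B,C)$ of order $r$ we denote the matrix \eqref{G} by $G_x(\lam)$, and we
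put $b:=Be_1$ and $c:=e_1^TC$. We use the following sets.
\begin{itemize}
\item $\cH$ is the set of minimal complex triples for which $G_x(\lam)$ is
Hermitian.
\item $\cH_1$ is the set of $x\in\cH$ for which $(A,b,c)$ is also minimal.
\item $\cR$ and $\cR_1$ are the sets of real triples in $\cH$ and $\cH_1$.
\item $\cR_0$ is the set of triples $(A,be_1^T,e_1c)$ with $(A,b,c)$ real and
minimal.
\end{itemize}
Then $\cR_0\subset\cR_1\subset\cR$. For $n=1$ we have $\cR_0=\cR$ and
$\cH_1=\cH$.

Two minimal realizations of the same strictly proper matrix are related by a
unique similarity \cite{Kailath}. For $x\in\cH$, apply this to $x$ and
$(A^*,C^*,B^*)$. We get a unique nonsingular $H$ with
\begin{equation}\label{H}
 HA=A^*H,\qquad HB=C^*,\qquad C=B^*H .
\end{equation}
By uniqueness $H$ is Hermitian, and it is real when $x$ is real. We call $H$ the
\emph{symmetrizer} of $x$. It gives the Hermitian realization
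$G_x(\lam)=P(\lam)+C(\lam H-HA)^{-1}C^*$.

\subsection{Linearizations and formulas}
A polynomial system matrix
\begin{equation}\label{L}
 \LL(\lam)=\left[\begin{array}{c|c}L(\lam)&\cC(\lam)\\ \hline
 \cB(\lam)&T(\lam)\end{array}\right],\qquad \det T(\lam)\not\equiv0,
\end{equation}
has the transfer function $\GG:=L-\cC T^{-1}\cB$. It is \emph{irreducible} if
$[\,\cB\ \ T\,]$ and $[\,\cC^T\ \ T^T\,]$ have full row rank at every
$\lam\in\C$.

\begin{definition}[\cite{ADMZ}]\label{lin}
An irreducible pencil \eqref{L} is a \emph{linearization} of $G(\lam)$ if
$\diag(I,\GG(\lam))$ and $\diag(I,G(\lam))$ are unimodularly equivalent for
identity blocks of suitable sizes. We call $T(\lam)$ its \emph{state pencil}.
\end{definition}

Every Rosenbrock strong linearization in the sense of \cite{DA} is a
linearization with an $r\times r$ state pencil. We impose no condition at
infinity, which makes the lower bounds stronger.

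By Rosenbrock's theorem \cite{Rosenbrock}, the nonconstant invariant polynomials
of the block $T(\lam)$ of an irreducible system matrix are the nonconstant
denominators in the Smith--McMillan form of $\GG(\lam)$. Hence, for minimal $x$,
the state pencil of a linearization of $G_x(\lam)$ satisfies
\begin{equation}\label{poles}
 \det T(\lam)=\gamma\,\chi_A(\lam)\ \text{ with }\gamma\ne0,\qquad
 \dim\ker T(\mu)=\dim\ker(\mu I-A)\quad(\mu\in\C).
\end{equation}

\begin{definition}\label{formula}
Let $\cX$ be a set of minimal triples. A \emph{formula on $\cX$ of order $N$ and
degree $\delta$} assigns to each $x\in\cX$ a linearization $\LL(\lam;x)$ of
$G_x(\lam)$ with an $N\times N$ state pencil $T(\lam;x)$, whose coefficients are
polynomials of total degree at most $\delta$ in the entries of $x$ and their
conjugates. We denote the transfer function by $\GG_x(\lam)$. The formula is
\emph{Hermitian} (real symmetric, etc.) if $\LL(\lam;x)$ is so for all
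$x\in\cX$. It is \emph{affine} if $\delta=1$. It is \emph{operation-free} if each
entry of each coefficient of $\LL(\lam;x)$ is a constant, or a constant multiple
of one entry of $A,B,C,A_0,\dots,A_m$ or of its conjugate.
\end{definition}

The polynomials may depend on $P(\lam)$ in any way, and the other three blocks
of a general formula may depend on $x$ in any way. A formula that accepts
realizations $C(\lam E-A)^{-1}B$ accepts $E=I$, so our lower bounds cover such
formulas as well.

We need the following case of the results in \cite[Section~4.1]{DA}. In the
notation used there, it is the case $h=0$ with empty matrix assignments.

\begin{theorem}[\cite{DA}]\label{DAthm}
Let $m$ be odd or $A_m$ be nonsingular. There is an $mn\times mn$
block-symmetric pencil $L_P(\lam)$, whose coefficients have blocks among $0$,
$\pm I_n$ and $\pm A_j$, such that
\[
 \left[\begin{array}{c|c}L_P(\lam)&e_m\otimes C\\ \hline
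 e_m^T\otimes B&A-\lam E\end{array}\right]
\]
is a Rosenbrock strong linearization of $P(\lam)+C(\lam E-A)^{-1}B$ for every
minimal realization with $E$ nonsingular.
\end{theorem}

Clearly $L_P(\lam)$ is Hermitian or real symmetric when $P(\lam)$ is.

\subsection{The Cauchy--Maslov index}
Let $G(\lam)$ be Hermitian and let $\mu$ be real. Let $p_+(\mu)$ and $p_-(\mu)$
be the numbers of eigenvalues of the matrix $G(\lam)$ that tend to $+\infty$ as
$\lam$ tends to $\mu$ from the right and from the left. The
\emph{Cauchy--Maslov index} \cite{BA,DA} is
\[
 \Ind(G):=\sum_{\mu\in\mathbb R}\big(p_+(\mu)-p_-(\mu)\big).
\]
For a regular Hermitian pencil $T(\lam)$ set
$\phi(T):=\nu(T(\rho))-\nu(T(-\rho))$, where $\rho$ exceeds the moduli of all
roots of $\det T(\lam)$. The next lemma is a form of the classical signature
formula for the index, see \cite{BA}. Since we need it for a singular leading
coefficient, we prove it in Appendix~\ref{appA}.

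\begin{lemma}\label{flow}
If \eqref{L} is Hermitian and irreducible and $T(\lam)$ is a pencil, then
$\Ind(\GG)=\phi(T)$. In particular, $\Ind(G_x)=\sig H$ for $x\in\cH$.
\end{lemma}

\begin{lemma}\label{const}
Consider a Hermitian formula on a dense subset $\cX$ of a real vector space
$\cE$ of triples. Let $\gamma(x)$ be the coefficient of $\lam^r$ in
$\det T(\lam;x)$. Then $T(\lam;x)$ is Hermitian and
$\det T(\lam;x)=\gamma(x)\chi_A(\lam)$ for all $x\in\cE$. Moreover,
$\phi(x):=\phi(T(\cdot\,;x))$ is locally constant on
$\{x\in\cE:\gamma(x)\ne0\}$, and this set contains $\cX$.
\end{lemma}

\begin{proof}
The two identities hold on $\cX$, by hypothesis and by \eqref{poles}, and they
extend by continuity. Let $\gamma(x_0)\neq0$ and let $\rho$ exceed the spectral
radius of the state matrix of $x_0$. For $x$ near $x_0$ the same $\rho$ can be
used, and $T(\pm\rho;x)$ are nonsingular. So their inertias are constant.
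\end{proof}

\subsection{Nonminimal triples}
For a nonsingular symmetric $H$, define the vector space
\[
 \cE_H:=\{(A,B,B^TH): HA=A^TH\}.
\]
Its elements have symmetric transfer functions. Since
$(A^T,C^T)=(HAH^{-1},HB)$, such an element is minimal if and only if $(A,B)$ is
controllable.

\begin{lemma}\label{codim}
Let $n\ge2$. The nonminimal triples form an algebraic subset of codimension at
least two in the complex space $\cE_H$. If $H$ is real, the real minimal triples
form a connected, open and dense subset of the real triples in $\cE_H$.
\end{lemma}

\begin{proof}
The matrix $A$ is derogatory if and only if $HA-\mu H$ has nullity at least two
for some $\mu$. Such matrices have codimension three among the symmetric
matrices. Hence the derogatory $A$ have codimension at least two. If $A$ is
nonderogatory, its noncyclic vectors form a hypersurface, and $(A,B)$ can be
uncontrollable only if the first two columns of $B$ both lie on it. This proves
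the first assertion. For real $H$, the real nonminimal triples then form a real
algebraic set of codimension at least two, which gives the second.
\end{proof}

For $n\ge2$ let $B_0$ be the $r\times n$ matrix whose $j$-th row is
$(1,j,0,\dots,0)$. Any two of its rows are independent. Hence $(A,B_0)$ is
controllable whenever every left eigenvector of $A$ has at most two nonzero
entries.

For single-input single-output triples define
\[
 \Delta_c(A,b):=\det[\,b\ \ Ab\ \cdots\ A^{r-1}b\,],\qquad
 \Delta_o(A,c):=\Delta_c(A^T,c^T).
\]
Both are homogeneous of degree $r(r+1)/2$. For a nonsingular $S$ and
$\mu,\beta,\eta\in\C^r$ put
\begin{equation}\label{pi}
 \pi(S,\mu,\beta,\eta):=\big(S\diag(\mu)S^{-1},\ S\beta,\ \eta^TS^{-1}\big).
\end{equation}
This triple has the transfer function $\sum_j\beta_j\eta_j/(\lam-\mu_j)$. The
following lemma is proved in Appendix~\ref{appB}.

\begin{lemma}\label{divide}
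The polynomials $\Delta_c$ and $\Delta_o$ are irreducible. Suppose that a
polynomial $\gamma(A,b,c)$ vanishes at $\pi(S,\mu,\beta,\eta)$ whenever the
arguments are real, the $\mu_j$ are distinct, $\beta_1=0$, and all other entries
of $\beta$ and $\eta$ are positive. Then $\Delta_c$ divides $\gamma$. The same
holds with $\eta_1$ and $\Delta_o$ in place of $\beta_1$ and $\Delta_c$.
\end{lemma}

Finally, we record a local reduction that will be used twice.

\begin{lemma}\label{schur}
Let $M(w)$ be a polynomial matrix with $\dim\ker M(0)=2$. Suppose that it is
Hermitian for small real $w$, or symmetric for small complex $w$. Then there is
an analytic $2\times2$ matrix $F(w)$ with the same symmetry such that $F(0)=0$
and $\det M=u\det F$, where $u$ is analytic and $u(0)\ne0$. Thus the quadratic
part of $\det M$ is $u(0)\det F_1$, where $F_1$ is the linear part of $F$. In the
Hermitian case $\nu(M(w))-\nu(F(w))$ is constant near $0$.
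\end{lemma}

\begin{proof}
After a constant congruence, $M(0)=\diag(0_2,M_0)$ with $M_0$ nonsingular. Let
$F(w)$ be the Schur complement of the trailing block.
\end{proof}

\section{Lower bounds}

\subsection{Every formula preserves the index up to sign}

\begin{theorem}\label{rigid}
Let $n\ge2$. Every Hermitian formula on $\cR$, of any order and degree,
satisfies $\Ind(\GG_x)=\pm\Ind(G_x)$ for all $x\in\cR$.
\end{theorem}

\begin{proof}
Fix a real nonsingular symmetric $H$ and put $\kappa:=|\sig H|$. The triples in
$\cR$ with symmetrizer $H$ are the real minimal triples in $\cE_H$. By
Lemmas~\ref{const} and \ref{codim}, $\phi(x)$ is constant on them. By
Lemma~\ref{flow}, it is enough to find one of them with $\phi(x)=\pm\kappa$.

A fixed real change of the state basis is a linear substitution in $x$. So we
may assume that $H$ is the direct sum of $\pm I_\kappa$ and $\ell$ copies of
$\diag(1,-1)$. For a real symmetric $\kappa\times\kappa$ matrix $S$, consider
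\[
 x(S):=\big(\diag(S,J,2J,\dots,\ell J),\ B_0,\ B_0^TH\big)\in\cE_H,\qquad
 J:=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\]
This triple is minimal if $S$ is diagonal and no diagonal entry occurs more than
twice. It remains minimal for $S$ near such a matrix.

Let $S=\diag(\mu_1,\dots,\mu_\kappa)$ with $\mu_1<\dots<\mu_\kappa$. The real
roots of $\det T(\lam)$ are the $\mu_j$, and they are simple. So $\nu(T(\lam))$
has a jump $\sigma_j=\pm1$ at $\mu_j$, and $\phi=\sum_j\sigma_j$. Each $\sigma_j$
is a locally constant function on the connected set
$\{\mu_1<\dots<\mu_\kappa\}$, hence constant. It remains to show that
$\sigma_j=\sigma_{j+1}$.

Keep the other diagonal entries distinct and in order, and replace the block
$\diag(\mu_j,\mu_{j+1})$ by
\[
 \begin{bmatrix}\mu+s&t\\t&\mu-s\end{bmatrix},
\]
where $\mu\in[\mu_j,\mu_{j+1}]$ and $s,t$ are small. Put
$M(\omega,s,t):=T(\mu+\omega;x(S))$. By \eqref{poles}, $M(0)$ has nullity two and
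$\det M$ is $\omega^2-s^2-t^2$ times a factor that does not vanish at $0$.
Lemma~\ref{schur} gives
\[
 \det F_1(\omega,s,t)=a\,(\omega^2-s^2-t^2),\qquad a\in\mathbb R\setminus\{0\}.
\]
Choose $(s,t)\neq(0,0)$ with $\tr F_1(0,s,t)=0$. A traceless Hermitian
$2\times2$ matrix has a nonpositive determinant, so $a>0$. Hence $F_1(1,0,0)$ is
definite. For small $\epsilon>0$ and $s=t=0$ we therefore have
\[
 \nu(T(\mu+\epsilon))-\nu(T(\mu-\epsilon))=\pm2 .
\]
Both matrices are nonsingular, so this persists for $t=0$ and small $s<0$. There
the left side equals $\sigma_j+\sigma_{j+1}$. Thus $\sigma_j=\sigma_{j+1}$.
\end{proof}

The sign cannot be removed, because $-\LL(\lam)$ is a linearization whenever
$\LL(\lam)$ is.

\subsection{Hermitian and real symmetric linearizations}

\begin{theorem}\label{lower}
Consider a Hermitian formula on $\cX$ of order $N$ and degree $\delta$. Suppose
that one of the following holds.
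\begin{enumerate}
\item[(a)] $\cX\supset\cR_0$, and $\Ind(\GG_x)=\pm\Ind(G_x)$ for all
$x\in\cR_0$, where the sign may depend on $x$.
\item[(b)] $n\ge2$ and $\cX\supset\cR$.
\end{enumerate}
Then $\delta N\ge r^2+2r$.
\end{theorem}

\begin{proof}
By Theorem~\ref{rigid}, (b) implies (a). Assume (a), and identify $\cR_0$ with a
dense subset of the space of all real triples $(A,b,c)$. Let $\gamma$ and $\phi$
be as in Lemma~\ref{const}. Note that $\gamma$ is a nonzero polynomial.

Take real arguments in \eqref{pi}, with distinct $\mu_j$, with $\beta_1=t$, and
with all other entries of $\beta$ and $\eta$ positive. Call the resulting triple
$x_t$. It is minimal for $t\ne0$, and $\Ind(G_{x_t})$ is the sum of the signs of
the residues $\beta_j\eta_j$. By (a) and Lemma~\ref{flow},
\[
 |\phi(x_t)|=r\quad(t>0),\qquad |\phi(x_t)|=r-2\quad(t<0).
\]
Lemma~\ref{const} now forces $\gamma(x_0)=0$. By Lemma~\ref{divide}, $\Delta_c$
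divides $\gamma$. The same argument with $\eta_1=t$ shows that $\Delta_o$ divides
$\gamma$. These irreducible polynomials are not proportional, since only the
first involves $b$. Hence $\Delta_c\Delta_o$ divides $\gamma$, and
$\deg\gamma\ge r(r+1)$.

It follows that $\det T(0;x)=\gamma(x)\det(-A)$ is a nonzero polynomial of degree
at least $r(r+1)+r$. As the determinant of an $N\times N$ matrix with entries of
degree at most $\delta$, it has degree at most $\delta N$.
\end{proof}

For the linearizations considered in \cite{DA}, no assumption on the index is
needed, even when $n=1$.

\begin{corollary}\label{strong}
A formula that gives a Hermitian Rosenbrock strong linearization of $G_x(\lam)$
for every $x\in\cR_0$ has degree at least $r+2$. In particular, it is not
operation-free.
\end{corollary}

\begin{proof}
By \cite[Definition~2.1]{DA}, $N=r$, the blocks $\cB$ and $\cC$ are constant, and
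there are unimodular $U(\lam)$, $V(\lam)$ and nonsingular $U_0$, $V_0$ with
\[
 U(\lam)\,\cC\,V_0=e_m\otimes C,\qquad U_0\,\cB\,V(\lam)=e_m^T\otimes B,\qquad
 U_0T(\lam)V_0=A-\lam I .
\]
Let $x\in\cR_0$. Setting $\lam=0$ gives $\cC V_0=uc$ and $U_0\cB=bv^*$ for some
nonzero vectors $u$ and $v$. So the strictly proper part of $\GG_x(\lam)$ is
$g(\lam)uv^*$, where $g(\lam):=c(\lam I-A)^{-1}b$. It is Hermitian and $g$ is
real, so $uv^*=\pm ww^*$ with $w\ne0$. Thus
$\Ind(\GG_x)=\pm\Ind(g)=\pm\Ind(G_x)$, and Theorem~\ref{lower}(a) applies.
\end{proof}

\begin{remark}
Corollary~\ref{strong} is sharp up to a factor of two under the hypothesis of
Theorem~\ref{DAthm}. For $x\in\cH_1$, congruence by
$[\,b\ \ Ab\ \cdots\ A^{r-1}b\,]$ turns $H(A-\lam I)$ into the classical Hankel
pencil $[\,cA^{j+k}(A-\lam I)b\,]_{j,k=0}^{r-1}$, which has degree $2r+1$ in $x$.
\end{remark}

\subsection{Complex symmetric and Hamiltonian linearizations}\label{sec:complex}
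We call a formula \emph{holomorphic} if its state pencil is a polynomial in the
entries of $x$ alone, without their conjugates.

\begin{theorem}\label{complex}
Let $n\ge2$ and $r\ge2$.
\begin{enumerate}
\item[(a)] Let $P(\lam)$ be symmetric. There is no holomorphic symmetric formula
on the set $\mathcal S$ of complex minimal triples of order $r$ with a symmetric
transfer function.
\item[(b)] Let $P(\lam)$ be $T$-even. There is no holomorphic $T$-even formula on
the set of complex minimal triples of order $2r$ with a $T$-even transfer
function.
\end{enumerate}
\end{theorem}

\begin{proof}
Either formula would give a polynomial matrix $W(x)$ and a polynomial $\gamma(x)$
such that, for all $x\in\mathcal S$,
\begin{equation}\label{W}
 W(x)^T=W(x),\quad \det W(x)=\gamma(x)\det A,\quad \gamma(x)\ne0,\quad
 \dim\ker W(x)=\dim\ker A .
\end{equation}
In case (a), take $W(x):=T(0;x)$ and use \eqref{poles}. In case (b), take
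$W(x):=T(0;\hat x)$, where
\[
 \hat x:=(\hat A,\hat B,\hat C):=\left(\begin{bmatrix}0&I\\A&0\end{bmatrix},\
 \begin{bmatrix}0\\B\end{bmatrix},\ \begin{bmatrix}C&0\end{bmatrix}\right).
\]
Its transfer function $C(\lam^2I-A)^{-1}B$ is $T$-even. The eigenvectors of
$\hat A$ are $(v,\mu v)$ with $Av=\mu^2v$, and those of $\hat A^T$ are
$(\mu v,v)$ with $A^Tv=\mu^2v$. Hence $\hat x$ is minimal. Also
$\det\hat A=\pm\det A$ and $\dim\ker\hat A=\dim\ker A$. A $T$-even pencil is
symmetric at $\lam=0$, so \eqref{W} holds.

We show that \eqref{W} is impossible. By Lemma~\ref{codim}, the zeros of $\gamma$
on each space $\cE_H$ lie in a set of codimension at least two. So $\gamma$ is a
nonzero constant on $\cE_H$. Since $0\in\cE_H$, this constant is $\gamma(0)$ for
every $H$. By density, $W$ is symmetric and $\det W=\gamma(0)\det A$ on all of
$\cE_H$. For every square $A$ there is a nonsingular symmetric $H$ with
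$HA=A^TH$ \cite{TZ}. Hence these two identities hold at every triple $(A,0,0)$.

For $Z\in\C^{2\times2}$ put $A_Z:=\diag(Z,3,4,\dots,r)$ and $M(Z):=W(A_Z,0,0)$.
Then $M(Z)$ is symmetric and $\det M(Z)$ is a nonzero multiple of $\det Z$. For
$Z=0$ and $\epsilon\ne0$, the triple $(A_Z,\epsilon B_0,\epsilon B_0^T)$ lies in
$\mathcal S$, and $W$ has nullity two there. Letting $\epsilon\to0$ gives
$\dim\ker M(0)\ge2$. Equality holds, because $\det M(Z)$ vanishes only to order
two at $0$.

By Lemma~\ref{schur}, $\det Z$ is a nonzero multiple of $\det F_1(Z)$, where $F_1$
maps $\C^{2\times2}$ linearly into the three-dimensional space of symmetric
matrices. So the quadratic form $\det Z$ has rank at most three. Its rank is
four, a contradiction.
\end{proof}

\section{Linearizations from unstructured realizations}
\textbf{Assumption.} \emph{In this section $m$ is odd or $A_m$ is nonsingular.
In statements about real symmetric formulas, $P(\lam)$ is real.}

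\medskip
We construct pencils that contain the Hermitian realization of $G_x(\lam)$ as a
direct summand, although $H$ does not appear in their entries.

\begin{definition}
Let $x\in\cH$. A Hermitian $N\times N$ pencil $T(\lam)$ and a matrix
$Q\in\C^{N\times n}$ form an \emph{admissible pair} for $x$ if there is a
nonsingular constant matrix $R$ such that
\[
 R^*T(\lam)R=\diag\big(H(A-\lam I),\,U(\lam)\big),\qquad
 R^*Q=\begin{bmatrix}C^*\\0\end{bmatrix},
\]
where $U(\lam)$ is unimodular.
\end{definition}

\begin{proposition}\label{border}
If $(T,Q)$ is admissible for $x$, then
\begin{equation}\label{LT}
 \LL(\lam):=\left[\begin{array}{c|c}L_P(\lam)&e_m\otimes Q^*\\ \hline
 e_m^T\otimes Q&T(\lam)\end{array}\right]
\end{equation}
is a Hermitian linearization of $G_x(\lam)$, and $\Ind(\GG)=\Ind(G_x)$.
\end{proposition}

\begin{proof}
Congruence by $\diag(I_{mn},R)$ turns $\LL(\lam)$ into
$\diag(\LL_H(\lam),U(\lam))$, where $\LL_H(\lam)$ is the pencil of
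Theorem~\ref{DAthm} for the realization $C(\lam H-HA)^{-1}C^*$. As $U(\lam)$ is
unimodular, $\LL(\lam)$ is irreducible and has the same transfer function as
$\LL_H(\lam)$. By Lemma~\ref{flow}, its index is $\sig H$.
\end{proof}

The congruence fixes the first $mn$ coordinates. So eigenvectors for finite
eigenvalues are read off from \eqref{LT} exactly as in \cite{DA}. When $N>r$, the
summand $U(\lam)$ adds eigenvalues at infinity, and \eqref{LT} is not a
Rosenbrock strong linearization. By Corollary~\ref{strong} this is unavoidable in
degree less than $r+2$.

All our constructions start from the doubled realization
\[
 D(\lam):=2\begin{bmatrix}0&A^*-\lam I\\A-\lam I&0\end{bmatrix},\qquad
 Q_0:=\begin{bmatrix}C^*\\B\end{bmatrix}.
\]
Each $w=(y,z)\in\C^r\times\C^r$ is uniquely $w_+(p)+w_-(q)$, where
\[
 w_+(p):=\tfrac12(p,Hp),\qquad w_-(q):=\tfrac12(q,-Hq),\qquad q=y-H^{-1}z .
\]
By \eqref{H}, passing to the coordinates $(p,q)$ by congruence gives
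\begin{equation}\label{split}
 D(\lam)\ \longmapsto\ \diag\big(H(A-\lam I),\,-H(A-\lam I)\big),\qquad
 Q_0\ \longmapsto\ \begin{bmatrix}C^*\\0\end{bmatrix}.
\end{equation}
Thus $(D,Q_0)$ has the correct transfer function but is not irreducible: it would
make every pole of $G_x(\lam)$ a spurious eigenvalue of \eqref{LT}. We have to
impose the constraint $q=0$ without knowing $H$.

\subsection{Hermitian linearizations of least order}
Let $\vect$ stack the columns of a matrix, and let $\Pi$ be the $r^2\times r^2$
permutation matrix with $\Pi\vect X=\vect X^T$.

\begin{theorem}\label{herm}
For every $x\in\cH_1$, the pair
\begin{equation}\label{T}
 T(\lam):=\begin{bmatrix}
 \mathrm i\,\Pi\,(I_r\otimes A-A^*\otimes I_r)&I_r\otimes c^*&-b\otimes I_r\\
 I_r\otimes c&0&2(A^*-\lam I_r)\\
 -b^*\otimes I_r&2(A-\lam I_r)&0\end{bmatrix},\qquad
 Q:=\begin{bmatrix}0\\C^*\\B\end{bmatrix}
\end{equation}
is admissible. Hence \eqref{LT} is an affine Hermitian formula on $\cH_1$ of order
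$r^2+2r$ that preserves the Cauchy--Maslov index.
\end{theorem}

\begin{proof}
For $X,Y\in\C^{r\times r}$ and $w=(y,z)$ define
\[
 \langle X,Y\rangle:=\tr(\bar XY)=(\vect X)^*\,\Pi\vect Y,\qquad
 \cK X:=AX-X\bar A,\qquad \Psi w:=y\bar c-bz^T .
\]
The form $\langle\cdot,\cdot\rangle$ is Hermitian and nondegenerate, and
$\langle X,\cK Y\rangle=-\langle\cK X,Y\rangle$. For vectors $v=(X,w)$ and
$v'=(X',w')$, with $X$ identified with $\vect X$, we have
\begin{equation}\label{form}
 v^*T(\lam)v'=\langle X,\ \mathrm i\cK X'+\Psi w'\rangle
 +\langle\Psi w,X'\rangle+w^*D(\lam)w'.
\end{equation}
In particular $T(\lam)$ is Hermitian.

\emph{Step 1: the kernel of $\cK$.} The function $c(\lam I-A)^{-1}b$ is a diagonal
entry of a Hermitian rational matrix. So the numbers $h_j:=cA^jb$ are real, and
$(\bar A,\bar b,\bar c)$ is a second minimal realization of this function. Hence
there is a nonsingular $S$ with $\bar AS=SA$, $Sb=\bar b$ and $\bar cS=c$.

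Now $\cK Z=0$ if and only if $S^{-1}\bar Z$ commutes with $A$. Since $A$ is
nonderogatory, this means that $\bar Z=Sf(A)$ for a unique polynomial $f$ of
degree less than $r$. For such a $Z$, using $b^*=cH^{-1}$ and \eqref{H}, we get
\begin{equation}\label{pair}
 \langle Z,\Psi w\rangle=\bar cSf(A)y-z^TSf(A)b
 =cf(A)y-b^*f(A^*)z=cf(A)\,q .
\end{equation}
Thus $\ker\cK$ is orthogonal to every $\Psi w_+(p)$. Moreover, as $(A,c)$ is
observable, $(Z,q)\mapsto\langle Z,\Psi w_-(q)\rangle$ is a nondegenerate pairing
between $\ker\cK$ and $\C^r$.

\emph{Step 2: lifting the vectors $w_+(p)$.} For $0\le k<r$ put
$Y_k:=\sum_{s+t=k-1}A^sb\,\bar c\bar A^t$, where $s,t\ge0$. Since
$(HA^kb)^T=\bar c\bar A^k$, a telescoping sum gives
\[
 \cK Y_k=A^kb\,\bar c-b\,\bar c\bar A^k=2\,\Psi w_+(A^kb).
\]
Because the $h_j$ are real, we also have
\begin{align*}
 \langle\cK Y_k,Y_l\rangle
 &=\sum_{s+t=l-1}\tr\big[(\bar A^k\bar b\,c-\bar b\,cA^k)\,
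   A^sb\,\bar c\bar A^t\big]\\
 &=\sum_{s+t=l-1}\big(h_sh_{t+k}-h_{s+k}h_t\big)=0,
\end{align*}
where the last equality follows by exchanging $s$ and $t$. The vectors $A^kb$,
$0\le k<r$, form a basis of $\C^r$. So $Y(A^kb):=Y_k/2$ defines a linear map with
\[
 \cK Y(p)=\Psi w_+(p),\qquad \langle\Psi w_+(p'),Y(p)\rangle=0
 \qquad(p,p'\in\C^r).
\]
By Step~1, adding an element of $\ker\cK$ to $Y(p)$ preserves both identities.
There is a unique such element, linear in $p$, after whose addition
$\langle\Psi w_-(q),Y(p)\rangle=0$ for all $q$. We may therefore assume that
$\langle\Psi w,Y(p)\rangle=0$ for all $w$ and $p$. Set
$v(p):=(\mathrm iY(p),w_+(p))$. Then \eqref{form} gives
\begin{equation}\label{lift}
 v^*T(\lam)\,v(p)=w^*D(\lam)\,w_+(p)\qquad\text{for all }v=(X,w).
\end{equation}

\emph{Step 3: the splitting.} The linear map $R:(p,X,q)\mapsto v(p)+(X,w_-(q))$ is
invertible. By \eqref{lift} and \eqref{split},
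\[
 R^*T(\lam)R=\diag\big(H(A-\lam I),U(\lam)\big),\qquad
 R^*Q=\begin{bmatrix}C^*\\0\end{bmatrix},
\]
where $U(\lam)$ represents the form \eqref{form} on the vectors $(X,w_-(q))$.

Let $\lam\in\C$ and let $(X,q)$ be in the kernel of $U(\lam)$. Testing against the
vectors $(X',0)$ gives $\mathrm i\cK X+\Psi w_-(q)=0$. The range of $\cK$ is
orthogonal to $\ker\cK$, so Step~1 gives $q=0$, and then $X\in\ker\cK$. Testing
against the vectors $(0,w_-(q'))$ gives $\langle\Psi w_-(q'),X\rangle=0$ for all
$q'$. By Step~1 again, $X=0$. Hence $U(\lam)$ is nonsingular for every $\lam$,
that is, unimodular.
\end{proof}

Since $\cR_0\subset\cH_1$, Theorems~\ref{lower}(a) and \ref{herm} give the exact
answer.

\begin{corollary}\label{exact}
Let $r\ge2$, and let $m$ be odd or $A_m$ be nonsingular. The least order of an
affine Hermitian formula on $\cH_1$ that preserves the Cauchy--Maslov index,
exactly or up to sign, is $r^2+2r$. The same holds on $\cR_1$ and on $\cR_0$.
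\end{corollary}

\begin{example}
For $r=2$ and real data $A=[a_{jk}]$, the first four rows of the $8\times8$ pencil
\eqref{T} are
\[
 \left[\begin{array}{cccc|cc|cc}
 0&\mathrm ia_{12}&-\mathrm ia_{21}&0&c_1&0&-b_1&0\\
 -\mathrm ia_{12}&0&\mathrm i(a_{11}-a_{22})&\mathrm ia_{12}&c_2&0&0&-b_1\\
 \mathrm ia_{21}&\mathrm i(a_{22}-a_{11})&0&-\mathrm ia_{21}&0&c_1&-b_2&0\\
 0&-\mathrm ia_{12}&\mathrm ia_{21}&0&0&c_2&0&-b_2
 \end{array}\right].
\]
No two data are multiplied, but differences of diagonal entries occur. So
\eqref{T} is affine without being operation-free. It is also not real.
\end{example}

\subsection{Real symmetric linearizations}
We now impose the constraint $q=0$ by Lagrange multipliers.

\begin{lemma}\label{constraint}
Let $x\in\cH$, and let $\Phi$ be a $k\times(k+r)$ matrix acting on vectors
$(w,\xi)$ with $w\in\C^{2r}$. Suppose that $(w,\xi)\mapsto w$ maps $\ker\Phi$
bijectively onto $\{(y,Hy):y\in\C^r\}$. Then the pair
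\[
 T(\lam):=\begin{bmatrix}\diag(D(\lam),0)&\Phi^*\\ \Phi&0\end{bmatrix},\qquad
 Q:=\begin{bmatrix}Q_0\\0\end{bmatrix}
\]
is admissible, and $T(\lam)$ has size $2k+r$.
\end{lemma}

\begin{proof}
The vectors $(w_-(q),\xi)$ form a $k$-dimensional complement of $\ker\Phi$. The
restriction $\Phi_0$ of $\Phi$ to this complement is nonsingular. Parametrize
$\ker\Phi$ by $p$, through $w=w_+(p)$. By \eqref{split}, in these coordinates
$T(\lam)$ is the direct sum of $H(A-\lam I)$ and a pencil
$\left[\begin{smallmatrix}*&\Phi_0^*\\ \Phi_0&0\end{smallmatrix}\right]$, which is
unimodular. Also $Q$ takes the required form.
\end{proof}

\begin{theorem}\label{real}
Let $m$ be odd or $A_m$ be nonsingular. The following formulas exist, and they
preserve the Cauchy--Maslov index.
\begin{enumerate}
\item[(a)] An affine real symmetric formula on $\cR_1$ of order $2r^2+3r$.
\item[(b)] For each $d\ge1$, a Hermitian formula on $\cH$ of degree $2d$ and order
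$6r\lceil r/d\rceil-3r$.
\item[(c)] An operation-free Hermitian formula on $\cH$ of order $6r^2-3r+2rn$.
\end{enumerate}
For real $P(\lam)$, the formulas in (b) and (c) are real symmetric on $\cR$.
\end{theorem}

\begin{proof}
By Proposition~\ref{border}, it suffices in each case to give a matrix $\Phi$ as
in Lemma~\ref{constraint}.

(a) With the notation of the proof of Theorem~\ref{herm}, let
$\Phi(w,X):=(\cK X+\Psi w,\ Xb)$. It is real and affine in $x$, and $k=r^2+r$. If
$\cK X+\Psi w=0$, then \eqref{pair} gives $q=0$, so $w=w_+(p)$. For this $w$ the
solutions are $X=-Y(p)+f(A)$ with $\deg f<r$, since $S=I$ for real data. As $b$ is
a cyclic vector of $A$, exactly one solution satisfies $Xb=0$. The order is
$2k+r=2r^2+3r$.

(b) Put $\ell:=\lceil r/d\rceil$. Set $y_0:=y$, $z_0:=z$ and $s_0:=s_\ell:=0$, and
introduce unknowns $y_j,z_j,s_j\in\C^r$ for $1\le j<\ell$. Let $\Phi$ be the
matrix of the system
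\begin{align*}
 y_j&=A^dy_{j-1},\qquad z_j=(A^*)^dz_{j-1} &&(1\le j<\ell),\\
 s_j&=A^ds_{j+1}+\sum_{t=0}^{d-1}A^tB\big(CA^ty_j-B^*(A^*)^tz_j\big)
 &&(0\le j<\ell).
\end{align*}
There are $k=3r\ell-2r$ equations and $k+r$ unknowns, and the entries of $\Phi$
have degree at most $2d$. The equations other than the one for $s_0$ determine
all new unknowns from $(y,z)$. Since $CA^t=B^*(A^*)^tH$, the equation for $s_0$
then reads
\[
 \Big(\sum_{t=0}^{d\ell-1}A^tBB^*(A^*)^t\Big)(Hy-z)=0 .
\]
The first factor is positive definite, because $(A,B)$ is controllable and
$d\ell\ge r$. So this equation is equivalent to $z=Hy$. The order is
$2k+r=6r\ell-3r$.

(c) Take $d=1$ in (b), and introduce further unknowns $u_0,\dots,u_{r-1}\in\C^n$.
Replace the last group of equations by $u_j=Cy_j-B^*z_j$ and
$s_j=As_{j+1}+Bu_j$. This increases $k$ by $rn$. Up to sign, every block of $\Phi$
is now one of $0,I,A,A^*,B,B^*,C$.
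\end{proof}

\begin{corollary}\label{tradeoff}
Let $n\ge2$ and $\delta\ge2$, and let $m$ be odd or $A_m$ be nonsingular. The
least order $N$ of a real symmetric formula of degree $\delta$ on $\cR$ satisfies
\[
 \max\Big\{r,\ \frac{r^2+2r}{\delta}\Big\}\ \le\ N\ \le\ \frac{18r^2}{\delta}+3r .
\]
The same holds for Hermitian formulas on $\cH$. For $n=1$ it holds among the
formulas that preserve the Cauchy--Maslov index up to sign.
\end{corollary}

\begin{proof}
The lower bounds follow from \eqref{poles} and Theorem~\ref{lower}. For the upper
bound take $d=\lfloor\delta/2\rfloor\ge\delta/3$ in Theorem~\ref{real}(b).
\end{proof}

\begin{remark}
The substitutions $G(\lam)\mapsto\mathrm iG(\lam)$ and
$G(\lam)\mapsto G(\mathrm i\lam)$ act linearly on triples and on pencils. They
transfer the results on $\cH$ and $\cH_1$ to skew-Hermitian, para-Hermitian and
para-skew-Hermitian rational matrices, with the index taken after the
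substitution.
\end{remark}

\medskip
\noindent\textbf{Conclusion.} The assumption of a structured realization in
\cite{DA} cannot be removed at constant cost. Without it, the state pencil of an
affine Hermitian linearization that preserves the Cauchy--Maslov index must grow
from size $r$ to size $r^2+2r$, and the pencil \eqref{T} attains this size on
$\cH_1$. For $n\ge2$, a formula that is valid on all of $\cR$ cannot avoid the
bound by giving up the index. We have not determined the least order of an
index-preserving affine \emph{real symmetric} formula on $\cR_1$, which lies
between $r^2+2r$ and $2r^2+3r$. We also do not know whether the bound holds for
$n=1$ without the hypothesis on the index, and we have not treated the
skew-symmetric and $T$-odd structures.

\appendix
\section{The proof of Lemma~\ref{flow}}\label{appA}
Fix a real $\mu$. By Rellich's theorem \cite{Kato}, for real $\lam$ near $\mu$
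there is an analytic unitary matrix $V(\lam)$ with
$V^*TV=\diag(t_1,\dots,t_N)$, where the $t_j$ are real analytic. None of them is
identically zero. Order them so that $t_1,\dots,t_g$ are those that vanish at
$\mu$.

Let $W(\lam)$ consist of the first $g$ rows of $V(\lam)^*\cB(\lam)$. The first $g$
rows of $V(\mu)^*T(\mu)$ vanish, so irreducibility shows that $W(\mu)$ has rank
$g$. Append constant rows to $W(\lam)$ to obtain a square matrix
$\widehat W(\lam)$ that is nonsingular at $\mu$. Then
\[
 \GG(\lam)=\widehat W(\lam)^*\diag\big(-1/t_1,\dots,-1/t_g,0,\dots,0\big)\,
 \widehat W(\lam)+O(1)\qquad(\lam\to\mu).
\]
By Ostrowski's theorem, the congruence multiplies the ordered eigenvalues by
factors that stay between two positive constants. By Weyl's inequality, the
bounded term moves them by bounded amounts; see \cite{HJ} for both results.
Hence $p_+(\mu)$ and $p_-(\mu)$ are the numbers of $j\le g$ for which $t_j$ is
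negative just to the right and just to the left of $\mu$. Therefore
\[
 p_+(\mu)-p_-(\mu)=\nu(T(\mu+\epsilon))-\nu(T(\mu-\epsilon))
\]
for small $\epsilon>0$. Summing over $\mu$ gives $\Ind(\GG)=\phi(T)$.

For the last assertion, apply this to
$\left[\begin{smallmatrix}P(\lam)&C\\C^*&H(A-\lam I)\end{smallmatrix}\right]$. We
get $\Ind(G_x)=\nu(-H)-\nu(H)=\sig H$. \qed

\section{The proof of Lemma~\ref{divide}}\label{appB}
Let $\mathcal Z$ be the zero set of $\Delta_c$ in the complex space of triples
$(A,b,c)$. Let $\Omega$ be the irreducible variety of complex parameters
$(S,\mu,\beta,\eta)$ with $\det S\ne0$ and $\beta_1=0$. The Vandermonde formula
gives
\begin{equation}\label{vander}
 \Delta_c\circ\pi=\det S\;\prod_j\beta_j\;\prod_{j<k}(\mu_k-\mu_j),
\end{equation}
so $\pi(\Omega)\subset\mathcal Z$.

Conversely, let $(A,b,c)\in\mathcal Z$. Then $A$ has a left eigenvector that
annihilates $b$. In a suitable basis, the first row of $A$ is a multiple of
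$e_1^T$ and the first entry of $b$ is zero. An arbitrarily small change of the
other rows of $A$ makes its eigenvalues distinct and keeps this left
eigenvector. The new triple lies in $\pi(\Omega)$. Thus $\pi(\Omega)$ is dense in
$\mathcal Z$, and $\mathcal Z$ is irreducible. Consequently $\Delta_c$ is a
constant multiple of a power of an irreducible polynomial. The exponent is one,
because \eqref{vander} has degree one in $\beta_1$.

Now let $\gamma$ be as in the lemma. On $\Omega$, the function $\gamma\circ\pi$ is
a polynomial divided by a power of $\det S$. It vanishes on a nonempty open set
of real parameters, so it vanishes identically. Hence $\gamma$ vanishes on
$\mathcal Z$, and $\Delta_c$ divides $\gamma$ by the Nullstellensatz. The
assertions about $\Delta_o$ follow by passing from $(A,b,c)$ to $(A^T,c^T,b^T)$.
\qed

\end{document}
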